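# When Is It Safe to Mix Optimistic Q-Functions?

Claude

*Autonomous unpublished manuscript*

## Abstract

RandomizedQ (Wang, Xu and Chi, 2025) acts greedily on a convex mixture of two Q-functions, each of which bootstraps from its own values. We ask which ways of combining such Q-functions preserve sublinear regret in episodic tabular reinforcement learning, with $S$ states, $A$ actions, horizon $H$ and $T$ episodes.

For every monotone rule $F$ that commutes with adding constants, we define a defect $D(F)$. For long horizons, the worst-case long-run regret per step is of order $\min\{1,D(F)\}$. The defect vanishes only for the max-plus rules $F(x)=\max_k(x_k-c_k)$. It is infinite for every nontrivial weighted average, which can therefore lose almost all reward even though each learner alone has $\sqrt T$-type regret.

RandomizedQ itself is affected. Its regret can be $T/\operatorname{polylog}T$ on a deterministic MDP with three states and two actions, so its stated guarantees do not hold. Sharing one target between its two ensembles repairs it. For any fixed mixing rate below one, the repaired algorithm has regret $\widetilde O(\sqrt{H^4SAT}+H^4SA)$, and also $\widetilde O(H^5SA/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest positive gap.

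## 1 Introduction

Model-free reinforcement learning (RL) algorithms often keep several estimates of the optimal Q-function and combine them to choose actions. Wang et al. (2025) use this idea to make randomized Q-learning more responsive. Their algorithm, RandomizedQ, keeps an *agile* estimate that changes at every visit and a *staged* estimate that changes rarely but stays optimistic. Each is trained against its own value table, and the agent follows a convex combination of the two. They call this optimistic mixing.

An average of upper bounds on $Q^\star$ is again an upper bound, so mixing appears harmless. However, optimism gives low regret only because the agent tries the action responsible for an overestimate and thereby corrects it. A learner that supplies only part of the score cannot make the agent try that action. This leads to our question:

> *Which rules for combining separately bootstrapped optimistic Q-functions preserve sublinear regret, and how much do the other rules lose?*

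### 1.1 Main contribution

- **A characterization.** We determine the long-run regret of every monotone, translation-equivariant rule up to a constant factor (Theorem 1). Only max-plus rules are safe.
- **A counterexample to RandomizedQ.** Both regret bounds stated by Wang et al. (2025) fail on an explicit deterministic MDP (Theorem 2). The failure persists over a wide range of mixing schedules, priors and initial values (Theorem 3).
- **A repair with better rates.** Our variant SharedQ allows the agile estimate any fixed weight below one (Theorem 4). Its leading term is smaller by $\sqrt H$ than the best published bound we know for tractable sampling-based Q-learning.

| Algorithm | Step-wise updates | Worst-case regret | Gap-dependent regret |
|---|---|---|---|
| Staged-RandQL (Tiapkin et al., 2023) | no | $\widetilde O(\sqrt{H^5SAT})$ | not given |
| PSQL (Agrawal et al., 2025) | yes | $\widetilde O(\sqrt{H^5SAT})$ | not given |
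| RandomizedQ (lower bounds: this work) | yes | $\Omega(T/\operatorname{polylog}T)$ | not polylogarithmic |
| SharedQ (this work) | yes | $\widetilde O(\sqrt{H^4SAT}+H^4SA)$ | $\widetilde O(H^5SA/\Delta_{\min})$ |

*Table 1: Tractable Q-learning algorithms with sampling-based exploration.*

### 1.2 Related works

**Combining Q-functions.** Ensembles with separate targets are common in deep RL (Osband et al., 2016; Chen et al., 2017). Chourasia and Singla (2019) interpret their action rules as voting rules.

The closest earlier work concerns learners trained on *different reward components*. Russell and Zimdars (2003) and Laroche et al. (2017) observed that separate maximization then causes overestimation, and that backing up a common action removes it. Our repair follows that idea, and shared targets are also standard practice (Anschel et al., 2017). In our setting, by contrast, all learners have the same fixed point $Q^\star$. They fail because the combined agent stops collecting the data that would make them agree.

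Related effects of learning from another policy's data have been observed by Fujimoto et al. (2019) and Lin et al. (2024). It is known that max-stable, translation-equivariant functionals are max-plus linear (see Kupper and Zapata, 2021). To our knowledge, their connection with regret is new.

**Regret of Q-learning.** Jin et al. (2018) obtained leading terms $\sqrt{H^5SAT}$ and $\sqrt{H^4SAT}$ with Hoeffding and Bernstein bonuses. Zhang et al. (2026) reduced the lower-order term of the latter to $H^{9/2}SA$. Variance reduction gives the minimax rate $\sqrt{H^3SAT}$ (Zhang et al., 2020; Li et al., 2021), which SharedQ does not attain. Yang et al. (2021) and Zheng et al. (2025) prove gap-dependent bounds with bonuses.

Learning-rate randomization is due to Tiapkin et al. (2023). Miskala-Dinç and Prins (2026) study modifications of RandomizedQ empirically.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise. The constant $C$ may change between occurrences, and $\widetilde O$ hides logarithms.

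## 2 Problem Setup

**Finite-horizon MDPs.** An episode has $H$ steps and starts from a fixed state $s_1$. There are at most $S$ states per step and at most $A$ actions per state. The rewards $r_h(s,a)\in[0,1]$ are known and the transition laws $P_{h,s,a}$ are unknown. The optimal values satisfy
$$Q_h^\star(s,a)=r_h(s,a)+P_{h,s,a}V^\star_{h+1},\qquad V_h^\star(s)=\max_aQ_h^\star(s,a),\qquad V^\star_{H+1}=0.$$
The gaps are $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$, and $\Delta_{\min}$ is the smallest positive gap.

**Learning goal.** With $\pi^t$ the policy of episode $t$, let
$$\mathrm{Regret}_T=\sum_{t=1}^T\big(V_1^\star-V_1^{\pi^t}\big)(s_1).$$
A superscript $t$ on a table refers to the start of episode $t$. For a triple $(h,s,a)$, we write $m$ for its number of earlier visits and $\ell_i$ for the episode of its $i$-th visit. Ties are broken in a fixed order.

**Admissible learners.** A learner observes the agent's transitions and maintains tables $Q^t_h$, with $V_h^t(s)=\max_aQ_h^t(s,a)$. The following definition asks it to be optimistic and to back up its own recent values.

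**Definition 1.** Let $b\ge H$. *Lag weights* are numbers $\omega_{m,i}\ge0$, for $m\ge H$ and $i\in[m]$, with $\sum_i\omega_{m,i}=1$ and $\sum_m\omega_{m,i}\le1+3/H$. A learner is *$(b,\delta)$-admissible* if it has lag weights such that, under any adaptive choice of actions, with probability at least $1-\delta$, all $t\le T$ and $(h,s,a)$ satisfy $Q_h^\star(s,a)\le Q_h^t(s,a)\le b$ and
$$Q_h^t(s,a)\le r_h(s,a)+\sum_{i=1}^m\omega_{m,i}P_{h,s,a}V_{h+1}^{\ell_i}+\frac b{\sqrt m}\qquad\text{whenever }m\ge H.\tag{1}$$

The standard example is UCB-Q (Jin et al., 2018). At the $i$-th visit it uses the rate $(H+1)/(H+i)$ and a bonus proportional to $1/\sqrt i$, and it clips next-state values at $H$. It is admissible with $b=O(\sqrt{H^3\log(SAHT/\delta)})$ from any initial table between $Q^\star$ and $H$. Optimism is their Lemma 4.3, whose proof does not use the action rule. Inequality (1) follows from Azuma's inequality and their Lemma 4.1.

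**Aggregators.** An *aggregator* is a nondecreasing function $F:\mathbb R^K\to\mathbb R$ with $F(0)=0$ and $F(x+u\mathbf 1)=F(x)+u$. Given $K$ learners that see the same transitions, the agent plays an action maximizing the *score*
$$F\big(Q_h^{1,t}(s,a),\dots,Q_h^{K,t}(s,a)\big).$$

## 3 Mixing with Separate and Shared Targets

### 3.1 Motivation

**Averaging two copies of UCB-Q.** Let $H=2$. The initial state has two actions:

- The *good* action pays $0.1$ and leads to a state whose only action pays $1$.
- The *trap* pays $0$ and leads to a state with a *main* action paying $1$ and a *decoy* paying $0$.

Run two copies of UCB-Q from the usual initial value $H$, with bonuses $b/\sqrt i$ and $3b/\sqrt i$, where $b\ge4$. Act on their average.

After $m\ge1$ plays, the decoy's entries are $bu_m$ and $3bu_m$. Here $u_m\in[1/\sqrt m,2/\sqrt m]$ (Jin et al., 2018, Lemma 4.1) and $u_{m+1}\ge\frac m{m+3}u_m$. The main action always scores at least $1$, so the decoy is played again only if $2bu_m\ge1$.

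The decoy's second entry therefore never falls below $1.4$. It is at least $3b/\sqrt{42}$ during the first $42$ plays, and at least $\frac32\cdot\frac{42}{45}$ afterwards. The second learner keeps backing up this entry, so the trap always scores at least $(1+1.4)/2=1.2$.

By the same lemma, the good action scores at most $1.1+16b/\sqrt m$ after $m$ plays. It is eventually abandoned, and $\mathrm{Regret}_T\ge0.1T-O(b^2)$. Yet for a suitable $b=O(\sqrt{\log T})$, each copy alone has regret $\widetilde O(\sqrt T)$.

All our lower bounds use this mechanism. The agent correctly rejects the decoy before one learner has done so, and that learner's uncorrected entry corrupts an earlier decision.

### 3.2 Algorithm description

**RandomizedQ.** The visits to each triple are divided into stages $q=0,1,\dots$ of lengths $e_q=\lfloor\bar e_q\rfloor$, where $\bar e_q=H(1+1/H)^q$. Let $V_h^0=v(H-h+1)$.

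Each triple has $J$ agile heads $\widetilde Q^j$, $J$ staged heads $Q^{\flat,j}$, a staged estimate $Q^\flat$ and a score $Q$. All start at $r_h(s,a)+V^0_{h+1}$. Two value tables $\widetilde V_h$ and $V_h^\flat$ start at $V_h^0$.

The agent plays the action with the highest score and observes $s'$. Let $m^\flat$ count the earlier visits in the current stage $q$. The visited triple is updated with independent learning rates:
$$\widetilde Q^j\leftarrow(1-w^j)\widetilde Q^j+w^j\big(r+\widetilde V_{h+1}(s')\big),\qquad w^j\sim\mathrm{Beta}\Big(\tfrac{H+1}\kappa,\tfrac{m+n_0}\kappa\Big),\tag{2}$$
$$Q^{\flat,j}\leftarrow(1-w^{\flat,j})Q^{\flat,j}+w^{\flat,j}\big(r+V^\flat_{h+1}(s')\big),\qquad w^{\flat,j}\sim\mathrm{Beta}\Big(\tfrac1{\kappa^\flat},\tfrac{m^\flat+n_0^\flat}{\kappa^\flat}\Big),\tag{3}$$
$$Q\leftarrow\eta_q\max_j\widetilde Q^j+(1-\eta_q)Q^\flat.\tag{4}$$
Then $\widetilde V_h(s)$ is set to the agile estimate $\max_j\widetilde Q^j$ of the action that is now greedy at $s$. At the end of a stage, the algorithm sets $Q^\flat\leftarrow\max_jQ^{\flat,j}$ and $V_h^\flat(s)\leftarrow\max_aQ_h^\flat(s,a)$, and resets the staged heads to their initial value.

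Wang et al. (2025) take $v=2$ and polylogarithmic $J,\kappa^\flat,n_0^\flat$. They use $\eta_q=1/(1+\sqrt{\bar e_q})$ for their worst-case bound and $\eta_q=1/\bar e_q$ for their gap-dependent bound. Their theorems do not fix $\kappa$ and $n_0$; their experiments use $\kappa=1$ and $n_0=1/S$.

**SharedQ.** Our variant keeps the same heads and initialization, discards both value tables, and uses a constant mixing rate $\eta$.

> **Algorithm 1: SharedQ, at step $h$ in state $s$**
>
> 1. Play $a\in\arg\max_{a'}Q_h(s,a')$ and observe $s'$.
> 2. Apply (2) and (3) with the common target $r_h(s,a)+\max_{a'}Q_{h+1}(s',a')$, where $Q_{H+1}=0$.
> 3. If the stage ends, set $Q^\flat\leftarrow\max_jQ^{\flat,j}$ and reset the staged heads.
> 4. Set $Q_h(s,a)\leftarrow\eta\max_j\widetilde Q^j+(1-\eta)Q^\flat$.

## 4 Theoretical Guarantee

### 4.1 The regret of an aggregator

For an aggregator $F$, define
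$$c_k=\sup\{x_k:F(x)\le0\}\in[0,\infty],\qquad D(F)=\sup\{F(y):y\in\mathbb R^K,\ y_k<c_k\text{ for all }k\}.$$
Thus $c_k$ measures how far learner $k$ can overrate an action without forcing the agent to try it. The *defect* $D(F)$ is the score obtained when every learner backs up such an overestimate. The next theorem is proved in Appendix B.

**Theorem 1.** *Let $F$ be an aggregator. Then $D(F)=0$ if and only if $F(x)=\max_k(x_k-c_k)$ for some $c\in[0,\infty]^K$ with $\min_kc_k=0$. Moreover:*

*(a) Suppose the learners are $(b,\delta)$-admissible, and either they share their lag weights or their tables are nonincreasing in $t$. Then*
$$\mathbb E[\mathrm{Regret}_T]\le C_K\big(D(F)HT+bH\sqrt{SAT}\big)+K\delta HT.$$
*Here $C_K$ depends only on $K$, and is an absolute constant in the first case.*

*(b) For every $0<d<\min\{1,D(F)\}$ there is an integer $M$ with the following property. For all large $H$, there are a deterministic MDP with $S=3$ and $A=K+1$, and $K$ copies of UCB-Q with initial tables between $Q^\star$ and $H$, such that for any nonnegative bonuses,*
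$$\mathrm{Regret}_T=d\,(H-M-1)\,T\qquad\text{for every }T.$$

For long horizons, the worst-case long-run regret per step is therefore of order $\min\{1,D(F)\}$. The definition gives the following values.

| Aggregator | Defect |
|---|---|
| Maximum over a subset of learners, with or without offsets | $0$ |
| Soft maximum $\tau\log\big(\frac1K\sum_k\exp(x_k/\tau)\big)$ | $\tau\log K$ |
| Weighted average with at least two positive weights | $\infty$ |
| Any order statistic other than the maximum | $\infty$ |

A rule with zero defect satisfies $F(x)\ge x_k$ for some fixed $k$. With separate targets, a safe rule thus cannot use the other learners to lower the score that learner $k$ gives an action.

**Remark 1.** The proof of (b) also covers the non-monotone score "mean plus $\zeta$ standard deviations" used by Chen et al. (2017). It applies for every $d<1$ whenever $0\le\zeta<\sqrt{K-1}$.

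### 4.2 Lower bounds for RandomizedQ

Theorem 1(b) chooses the learners' initial tables and uses a fixed rule. RandomizedQ starts from uninformed tables, and its mixing rate tends to zero. The next two theorems, proved in Appendix C, show that it fails nonetheless. In both, $C$ is an absolute constant.

**Theorem 2.** *Let $H\ge3$, $v=2$, $\eta_0>0$ and $0\le\eta_q\le1/2$ for all $q$. There is a deterministic MDP, depending only on $H$ and $\eta_0$, with $S=3$, $A=2$ and $\Delta_{\min}=\eta_0/4$, on which the following holds. Let the other parameters be arbitrary, $B=\max\{H,J,n_0,n_0^\flat\}$ and $\theta\in(0,1)$. With probability at least $1-\theta-2J(1+n_0)/H$, RandomizedQ has*
$$\mathrm{Regret}_T\ge\frac{\eta_0}4\Big(T-\frac{B^C}{\eta_0\theta}\Big)\qquad\text{for all }T.$$

Take $H=\lceil\log^2T\rceil$, $n_0\le1$ and the tuning of Wang et al. (2025). With probability tending to one, their two schedules give regret $\Omega(T/\log T)$ and $\Omega(T/\log^2T)$. Their Theorems 1 and 2 would give $\widetilde O(\sqrt T)$ and $\operatorname{polylog}T$ on these instances.

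The next result allows a fixed horizon and other tunings.

**Theorem 3.** *Let $H\ge4$, $v\ge1$ and $\kappa>0$. Suppose an integer $B\ge100$ satisfies*
$$H,J,n_0,v\le B,\qquad1\le\kappa^\flat\le n_0^\flat\le B,\qquad\frac1{Be_q}\le\eta_q\le1-\frac1B\quad\text{for all }q.$$
*Then there is an MDP with $S=3$, $A=2$ and $\Delta_{\min}\ge B^{-C}$ on which RandomizedQ has $\mathbb E[\mathrm{Regret}_T]\ge B^{-C}T$ for all $T\ge B^C$.*

Both proofs remain valid if (4) is evaluated after the end-of-stage refresh, or if each score is replaced by its running minimum.

**Locating the gap in the earlier proof.** In their Appendix C.1, Wang et al. bound $(1-\eta)V^\flat_{h+1}$ by the greedy score plus $2\eta H$. This step evaluates the action maximizing $Q^\flat$ using the mixing rate of the action *played*. The stored score of the former action uses its own rate, which stops decreasing once that action is abandoned. Their gap-dependent proof reuses the step. Our counterexamples do not concern their correction to the analysis of Staged-RandQL.

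### 4.3 Regret guarantees for SharedQ

The following theorem is proved in Appendix D.

**Theorem 4.** *Fix $\eta\in[0,1)$ and $\delta\in(0,1)$, and let $L=\lceil\log(20SAHT^2/\delta)\rceil$. There are constants $C_1,C_2,C$, depending only on $\eta$, such that SharedQ with*
$$v=1+\tfrac1{1-\eta},\qquad\kappa=1,\qquad n_0=H^2,\qquad\kappa^\flat=n_0^\flat=C_1L^2,\qquad J=\lceil C_2L\rceil$$
*satisfies, with probability at least $1-\delta$,*
$$\mathrm{Regret}_T\le C\min\Big\{L^2\sqrt{H^4SAT}+L^4H^4SA,\ \frac{L^4H^5SA}{\Delta_{\min}}\Big\}.$$

One tuning gives both bounds. Their leading terms are smaller by $\sqrt H$ and $H$, respectively, than those stated for RandomizedQ.

**Technical challenges.** With constant $\eta$, the agile estimate is no longer a vanishing perturbation. The staged estimate must exceed $Q^\star$ by enough to cover the agile estimate's downward fluctuations, and we prove a variance-dependent margin of that size. Choosing $n_0=H^2$ gives the two estimates comparable memory lengths.

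The agile learning rates also influence later targets through the policy. Concentration inequalities for fixed coefficients therefore do not apply, and we use a forward martingale that permits adaptive targets.

**Memory and computation complexity.** SharedQ stores $O(JSAH)$ numbers and takes $O(J+A)$ time per step. It computes neither bonuses nor variance estimates.

## 5 Conclusion

Optimism is preserved by averaging, but sublinear regret is not. With separate targets, the defect determines an aggregator's long-run loss, and only max-plus rules avoid a loss. A shared target makes convex mixing safe for randomized Q-learning and improves its regret bounds.

Our results concern worst-case tabular problems and do not contradict the reported empirical performance of RandomizedQ. It remains open to classify randomized or history-dependent action rules.

## Appendix A: Notation and Preliminaries

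We draw each triple's next states and learning rates in advance, in visit order. Write $\Delta_h^t=\Delta_h(s_h^t,a_h^t)$. Telescoping the Bellman equations gives
$$\big(V_1^\star-V_1^{\pi^t}\big)(s_1)=\mathbb E\Big[\sum_h\Delta_h^t\ \Big|\ \text{history before episode }t\Big].\tag{5}$$

**Stages.** Let $N_q=e_0+\dots+e_{q-1}$. Since $e_q\le\bar e_q\le(1+1/H)e_q$, for $q\ge1$ we have
$$e_q\le(1+\tfrac1H)^2e_{q-1},\qquad\tfrac H2(\bar e_q-H)\le N_q\le H(\bar e_q-H)\le4He_{q-1},\qquad N_{q+1}\le5N_q.\tag{6}$$

**Aggregated weights.** After updates with rates $w_1,\dots,w_m$, a head is a convex combination of its initial value and its targets. The weights are
$$W_m^0=\prod_{l=1}^m(1-w_l),\qquad W_m^i=w_i\prod_{l=i+1}^m(1-w_l).$$
For a staged head at the end of a stage, their law is $\mathrm{Dir}(n_0^\flat/\kappa^\flat,1/\kappa^\flat,\dots,1/\kappa^\flat)$. This is the stick-breaking construction; see Tiapkin et al. (2023, Lemma 3).

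**Concentration.** We use two standard inequalities.

- *Bernstein.* Independent centered variables bounded by $b$, with total variance $V$, have a sum of magnitude at most $\sqrt{2VL}+bL$, except with probability $2\exp(-L)$.
- *Multiplicative Chernoff.* Let $\xi_t\in[0,b]$ be adapted, with conditional means $\bar\xi_t$. Each of $\sum\xi_t\le2\sum\bar\xi_t+2bL$ and $\sum\bar\xi_t\le2\sum\xi_t+2bL$ fails with probability at most $\exp(-L)$.

## Appendix B: Analysis of Aggregators

### B.1 Rules with zero defect

Let $F_c(x)=\max_k(x_k-c_k)$. Since $F(x-F(x)\mathbf 1)=0$, we have $x_k-F(x)\le c_k$ for every $k$.

If $D=D(F)$ is finite, then some $c_k$ is finite. For every $\epsilon>0$, the vector $x-(F_c(x)+\epsilon)\mathbf 1$ lies strictly below $c$. Hence
$$F_c\le F\le F_c+D.\tag{7}$$
So $D=0$ implies $F=F_c$, and $F(0)=0$ gives $\min_kc_k=0$. Conversely, the offsets of a max-plus rule are its numbers $c_k$, and its defect is $0$.

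### B.2 Proof of Theorem 1(a)

Assume $D<\infty$. Let $\tau$ be the first episode at whose start an admissibility inequality fails, or $T+1$ if there is none. Episodes from $\tau$ onward contribute at most $K\delta HT$ in expectation. Consider $t<\tau$.

Let $U_h^t(s)$ be the largest score at $s$, and put $\phi_h^t=(U_h^t-V_h^\star)(s_h^t)$. Then $V_h^\star\le U_h^t\le b$. By (7), $V_h^{k,t}-c_k\le U_h^t$ for each $k$.

Fix a triple visited $n$ times before $\tau$, and define
$$f_i=P_{h,s,a}\big(U_{h+1}^{\ell_i}-V_{h+1}^\star\big)\in[0,b],\qquad A_k(m)=\sum_i\omega^k_{m,i}f_i,$$
where $\omega^k$ denotes the lag weights of learner $k$. The played action's score exceeds its $Q^\star$-value by $\phi_h^t+\Delta_h^t$. For $m\ge H$, (1) and (7) therefore give
$$\phi_h^t+\Delta_h^t\le D+\max_kA_k(m)+b/\sqrt m.\tag{8}$$
For $m<H$, the left side is at most $b$.

We claim that
$$\sum_{m=H}^{n-1}\max_kA_k(m)\le\Big(1+\frac{3K}H\Big)\sum_{i=1}^nf_i+(K-1)Hb.\tag{9}$$
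With shared weights, this holds with $K$ replaced by $1$, by Definition 1. With nonincreasing tables, $f_i$ is nonincreasing, so every $A_k(m)\ge f_{m+1}$. Thus
$$\max_kA_k(m)\le\sum_kA_k(m)-(K-1)f_{m+1}.$$
Summing over $m$ and using $\sum_{m=H}^{n-1}f_{m+1}\ge\sum_if_i-Hb$ proves (9).

Put $\Phi_h=\mathbb E\sum_{t<\tau}\phi_h^t$ and $G_h=\mathbb E\sum_{t<\tau}\Delta_h^t$. The event $\{t<\tau\}$ is known before episode $t$. So the expected sum of all the $f_i$ at step $h$ is $\Phi_{h+1}$, where $\Phi_{H+1}=0$. Summing (8) gives
$$\Phi_h+G_h\le(1+3K/H)\Phi_{h+1}+DT+KSAHb+2b\sqrt{SAT}.$$
Multiply by $(1+3K/H)^{h-1}$ and sum over $h$. The $\Phi$ terms telescope, and
$$\sum_hG_h\le\exp(3K)\,H\big(DT+KSAHb+2b\sqrt{SAT}\big).$$
If $T\ge H^2SA$, then $SAH\le\sqrt{SAT}$ and (5) finishes the proof. Otherwise $\mathrm{Regret}_T\le HT\le bH\sqrt{SAT}$. ∎

### B.3 Proof of Theorem 1(b)

Choose $y$ strictly below $c$ with $F(y)>d$. For each $k$, some $x$ has $F(x)\le0$ and $x_k>y_k$. Shifting it down gives a vector $x^{(k)}$ with
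$$F(x^{(k)})<0,\qquad x^{(k)}_k=y_k.$$
Let $M\ge\max_k\|x^{(k)}\|_\infty$ be an integer. Put $n=H-M-1$, and assume $n\ge M/(1-d)$.

**The MDP.** At step $1$, the good action leads to a chain with total reward $M+nd$. The trap pays $0$ and leads to a second chain.

At steps $2,\dots,n+1$, the second chain has a main action that continues along it and $K$ decoys that lead to a zero-reward sink. All these actions pay $0$. The last $M$ steps of this chain each pay $1$.

**Initial tables.** Put $u_h=M+(n+1-h)d$. Across the $K$ learners, initialize decoy $k$ at step $h$ to the vector $u_h\mathbf 1+x^{(k)}$. Initialize the good action to its true value $u_1$, and all other entries to $H$. The assumption on $n$ places every entry between $Q^\star$ and $H$.

**The run.** Suppose that no decoy and no good action has been played so far. Learner $k$ then values the second chain at step $h\in\{2,\dots,n+1\}$ at $u_h+y_k$ or more. At step $n+2$ its value is at least $M$.

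Every entry is a convex combination of its initial value and its targets. For $h\le n$, the vector of the main action, or of the trap when $h=1$, is therefore at least $u_{h+1}\mathbf 1+y$. Its score exceeds $u_{h+1}+d=u_h$. At $h=n+1$, the main action scores at least $M=u_{n+1}$.

Each decoy scores less than $u_h$, and the good action scores $u_1$. By induction, none of them is ever played. Every episode earns $M$ instead of $M+nd$. ∎

**Proof of Remark 1.** Monotonicity was used only to obtain $F(x)>d$ for $x\ge y$ and $F(x)\ge0$ for $x\ge0$. Let $F$ be the mean plus $\zeta$ times the population standard deviation. Both properties hold for $y=\mathbf 1$, since $F$ is at least the mean.

If $x^{(k)}$ has entry $1$ in position $k$ and $1-z$ elsewhere, then
$$F(x^{(k)})=1-z+z\,\frac{1+\zeta\sqrt{K-1}}K.$$
This is negative for large $z$ when $\zeta<\sqrt{K-1}$. ∎

## Appendix C: Analysis of RandomizedQ

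Both counterexamples end with the following three steps.

- At step $H-2$, a state $s_{\rm root}$ has a trap, which pays $0$ and leads to $s_{\rm trap}$, and a good action, which pays $g$ and leads to $s_{\rm good}$.
- At $s_{\rm trap}$, the main action pays $r_1$ and leads to a final state paying $r_2$. The decoy pays $r_0$ and leads to a second final state paying $0$.
- At $s_{\rm good}$, the only action pays $r_1$ and leads to a third final state paying $r_2$.

Put $\mu=r_1+r_2$, which will exceed $r_0$. The trap then has gap $g$. Both estimates of the main action are always at least $\mu$. Hence the decoy is never played again once its score falls below $\mu$.

The next lemma is proved in Appendix C.3.

**Lemma 1.** *Suppose $v\ge1$ and $H,J,n_0,n_0^\flat,v\le B$. For $u,\theta\in(0,1)$, there is $N\le B^C/(u\theta)$ such that, with probability at least $1-\theta$, the good action scores less than $\mu+g+u$ after its $N$-th play.*

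We also need a bound on the agile rates. The rate at the $i$-th visit satisfies $\mathbb E(1-w_i)\le\frac{i-1+n_0}{i+1+n_0}$, so
$$\mathbb E\prod_{i=k+1}^m(1-w_i)\le\Big(\frac{k+1+n_0}m\Big)^2.\tag{10}$$

### C.1 Proof of Theorem 2

Take $r_1=r_2=1$, $r_0=\eta_0$ and $g=\eta_0/4$. Earlier steps pay $0$ and lead to $s_{\rm root}$.

The decoy's entries start at $2+\eta_0$. Its first agile target is also $2+\eta_0$. Its final state has then been visited, so its second agile target is $\eta_0$. After two plays it is still in stage $0$, and its score is
$$2-\eta_0+2\eta_0\max_j(1-w_2^j).$$
We have $\mathbb E(1-w_2^j)=(1+n_0)/(H+2+n_0)$. By Markov's inequality and a union bound, the maximum is below $1/2$ except with probability $2J(1+n_0)/H$.

On that event, the score is below $\mu=2$, so the decoy is played at most twice and never completes a stage. Therefore $V^\flat_{H-1}(s_{\rm trap})\ge2+\eta_0$ forever. Also $\widetilde V_{H-1}(s_{\rm trap})\ge2$ forever, because the decoy's agile estimate is $2+\eta_0$ whenever the decoy is greedy.

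The trap consequently always scores at least $2+\eta_0/2$. By Lemma 1 with $u=g$, the good action is played at most $N$ times. Every other episode has regret at least $g$. ∎

One can give every state two actions without affecting this proof. At each one-action state, add an action with reward $0$ and the same successor. At $s_{\rm good}$ it has score $2$, whereas the original action almost surely scores more than $2$. At final states, the scores equal the rewards.

### C.2 Proof of Theorem 3

Take $r_0=r_2=0$, with $r_1=\mu$ chosen below.

**Step 1: the decoy's estimates.** After $m\ge1$ plays, its agile estimate is
$$X_m=v\max_j\prod_{i=2}^m(1-w_i^j),$$
which is nonincreasing in $m$. Let $Y_q$ be its staged estimate during stage $q$. Then $Y_0=Y_1=v$. For $q\ge2$, $Y_q/v$ is the maximum of $J$ variables with law $\mathrm{Beta}(n_0^\flat/\kappa^\flat,e_{q-1}/\kappa^\flat)$. This law stochastically dominates $\mathrm{Beta}(1,e_{q-1})$. Hence
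$$\mathbb P(Y_q\le vu)\le e_{q-1}u,\qquad\mathbb E[Y_q/v]\le\frac{Jn_0^\flat}{e_{q-1}}\le\frac{4B^3}{N_q}.$$
Neither $X_m$ nor $Y_q$ depends on $\mu$.

Let $q_0$ be minimal with $N_{q_0}\ge B^{12}$, and let $q_1$ be minimal with $N_{q_1}\ge B^6N_{q_0}$. By (6), $N_{q_1}\le5B^6N_{q_0}\le25B^{18}$.

By the preceding bounds, (10) and Markov's inequality, each of the following fails with probability at most $1/B$:
$$\min_{q\le q_0}Y_q>\frac v{BN_{q_0}},\qquad Y_*:=\min_{q\le q_1}Y_q>\frac v{BN_{q_1}},\qquad Y_{q_1}\le\frac{4vB^4}{N_{q_1}},\qquad X_{N_{q_0}}\le\frac{4vB^4}{N_{q_0}^2}.$$
When all four hold, the minimum $Y_*$ is attained at some $q_*>q_0$. Moreover, $B^{-20}\le Y_*<1$ and $X_{N_{q_0}}\le Y_*/2$.

Since $e_{q_1}\le4N_{q_1}$, we have $\eta_{q_*}\ge B^{-20}$. After the first play of stage $q_*$, the decoy's score is therefore at most
$$Y_*-\eta_{q_*}Y_*/2\le Y_*-B^{-40}/2.\tag{11}$$

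**Step 2: choosing the reward.** Let $\epsilon=B^{-41}$. By pigeonhole, there is a deterministic multiple $\mu\in[\epsilon,1]$ of $\epsilon$ such that, with probability at least $\epsilon/2$, all four inequalities hold and
$$\mu+\epsilon\le Y_*<\mu+2\epsilon.$$
Call this event $\mathcal E$. On $\mathcal E$, the bound (11) is below $\mu$. So the decoy is played fewer than $B^{19}$ times and never completes stage $q_*$. Thus $V_{H-1}^\flat(s_{\rm trap})\ge\mu+\epsilon$ forever.

**Step 3: controlling the trap's agile estimate.** At step $H-3$, move to $s_{\rm root}$ with probability $p=B^{-20}$. Otherwise move to a bypass state whose only action pays $0$ and leads to $s_{\rm trap}$.

Call an episode *exceptional* if the decoy is greedy at its start. In all other episodes, $\widetilde V_{H-1}(s_{\rm trap})\ge\mu$. Given all learning rates, the first $B^{19}$ exceptional episodes all take the bypass with probability at least $1-1/B$. Each of them then plays the decoy, so on $\mathcal E$ there are no further exceptional episodes.

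In this case, every agile target of the trap is at least $\mu$, and every staged target is at least $\mu+\epsilon$. The trap always scores at least $\mu+\epsilon/B$.

**Step 4: counting mistakes.** Set $g=\epsilon/(2B)$, so that $\Delta_{\min}=g$. Apply Lemma 1 with $u=g$ and $\theta=\epsilon/8$, which gives $N\le B^C$.

For $T\ge32/(p\epsilon)$, Chebyshev's inequality shows that $s_{\rm root}$ is visited at least $pT/2$ times, except with probability $\epsilon/8$. Altogether, with probability at least $\epsilon/5$, the trap is played at least $pT/2-N$ times. By (5),
$$\mathbb E[\mathrm{Regret}_T]\ge\frac{\epsilon g}5\Big(\frac{pT}2-N\Big).\qquad∎$$

### C.3 Proof of Lemma 1

The three triples on the good route are visited in the same episodes. Call the difference between an estimate and its true value its *excess*. All excesses lie in $[0,2v]$. At the final state, the agile value has zero excess after one visit, and the staged value after one stage.

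Let $m=N_q+1$ with $q\ge3$, and let $k=\lceil\sqrt m\rceil$. Primes denote rates at $s_{\rm good}$. From its $k$-th visit onward, the agile value there has excess at most $2v\max_j\prod_{i=2}^k(1-w_i'^j)$. After $m$ plays, the good action's agile excess is thus at most
$$2v\max_j\prod_{i=k+1}^m(1-w_i^j)+2v\max_j\prod_{i=2}^k(1-w_i'^j).$$
By (10), its expectation is at most $B^C/m$.

The staged excess has two sources. One is the weight on the initial value in the good action's stage $q-1$. The other is the corresponding weight in stage $q-2$ at $s_{\rm good}$. Its expectation is therefore at most $4vJn_0^\flat/e_{q-2}\le B^C/m$, by (6).

Let $N$ be the first such $m$ exceeding $B^C/(u\theta)$, and apply Markov's inequality. By (6), $N$ has the stated size. ∎

## Appendix D: Analysis of SharedQ

In this appendix, $C$ may depend on $\eta$. Let $V_h^t(s)=\max_aQ_h^t(s,a)$ and $\phi_h^t=(V_h^t-V_h^\star)(s_h^t)$. By induction, all entries at step $h$ lie in $[0,v(H-h+1)]$. At step $H$ they equal $Q_H^\star$.

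For a fixed triple, let $\sigma^2$ be the variance of $V_{h+1}^\star$ under $P_{h,s,a}$, and put $\phi_i=\phi_{h+1}^{\ell_i}$. Set $\phi_i=0$ for visits that never occur. Define
$$\alpha_m=\frac{H+1}{H^2+H+m},\qquad\gamma_m=L^3\alpha_m,\qquad\rho=(1+1/H)^3.$$
For $m\ge1$, $\alpha_m$ is the mean agile rate at the $m$-th visit. Note that $\rho^H\le21$.

### D.1 Proof of Theorem 4

The main estimate is the following lemma, proved in Appendix D.3.

**Lemma 2.** *There are deterministic weights $\omega_{m,i}\ge0$ with $\sum_i\omega_{m,i}\le\rho$ and $\sum_m\omega_{m,i}\le\rho$ such that, except with probability $13SAHT^2\exp(-L)$, all $t\le T$ and $(h,s,a)$ satisfy*
$$0\le(Q_h^t-Q_h^\star)(s,a)\le\sum_{i=1}^m\omega_{m,i}\phi_i+\beta,\qquad\beta=C\Big(\sqrt{(\sigma^2+H)\gamma_m}+H^2\gamma_m\Big).$$

Write $\beta_h^t,\sigma_h^t,\gamma_h^t$ for these quantities at the played triple.

**Propagating the error.** We use a form of the clipping argument of Simchowitz and Jamieson (2019). Fix $0\le\epsilon\le\Delta_{\min}/(42H)$. Set $\epsilon_{H+1}=0$ and $\epsilon_h=\rho\epsilon_{h+1}+\epsilon$, so that $\epsilon_h\le\Delta_{\min}/2$.

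Let $\psi_h^t=(\phi_h^t-\epsilon_h)_+$. Each gap is either $0$ or at least $2\epsilon_h$. Greediness and Lemma 2 then give
$$\psi_h^t+\tfrac12\Delta_h^t\le(\phi_h^t+\Delta_h^t-\epsilon_h)_+\le\sum_i\omega_{m,i}\psi_{h+1}^{\ell_i}+(\beta_h^t-\epsilon)_+.$$
After summing over $t$, each $\psi_{h+1}^t$ on the right has coefficient at most $\rho$. Multiplying by $\rho^{h-1}$ and summing over $h$ yields
$$\sum_{t,h}\Delta_h^t\le42\sum_{t,h}(\beta_h^t-\epsilon)_+.\tag{12}$$
Summing $\alpha_m$ for each triple also gives
$$\sum_{t,h}\gamma_h^t\le2SAH^2L^4.\tag{13}$$

**The worst-case bound.** We use a total-variance argument, as in Azar et al. (2017). Let $z_h=P_{h,s_h,a_h}V_{h+1}^\star\le V_h^\star(s_h)$. Under any policy, shifting an index gives
$$\mathbb E\sum_h\sigma_h^2\le\mathbb E\sum_h\big(V_h^\star(s_h)^2-z_h^2\big)\le2H\,\mathbb E\sum_h\big(V_h^\star(s_h)-z_h\big)\le2H^2.$$
By the multiplicative Chernoff bound, $\sum_{t,h}(\sigma_h^t)^2\le4H^2T+2H^3L$. Take $\epsilon=0$ in (12). Cauchy–Schwarz and (13) give
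$$\sum_{t,h}\Delta_h^t\le C\big(L^2\sqrt{H^4SAT}+L^4H^4SA\big).$$

**The gap-dependent bound.** Take $\epsilon=\Delta_{\min}/(42H)$. Use $(x-\epsilon)_+\le x^2/\epsilon$ for the square-root term, together with $\sigma\le H$ and $\Delta_{\min}\le H$. This gives $(\beta_h^t-\epsilon)_+\le CH^3\gamma_h^t/\Delta_{\min}$. By (12) and (13),
$$\sum_{t,h}\Delta_h^t\le CL^4H^5SA/\Delta_{\min}.$$

Finally, (5) and the multiplicative Chernoff bound give $\mathrm{Regret}_T\le2\sum_{t,h}\Delta_h^t+2H^2L$. The total failure probability is at most $15SAHT^2\exp(-L)\le\delta$. ∎

### D.2 Properties of the aggregated weights

Let $\alpha_m^i=\mathbb EW_m^i$ for the agile weights. The moment calculation below follows Wang et al. (2025, Proposition 1).

**Lemma 3.**

*(i) For $i\in[m]$ and integers $p\ge1$, we have $\mathbb E(W_m^i)^p\le(p\alpha_m)^p$.*

*(ii) We have $\alpha_m^0\le H\alpha_m$, and $\sum_{m\ge i}\alpha_m^i\le1+1/H$ for $i\ge1$.*

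*(iii) If $q\ge1$ and $N_q\le m<N_{q+1}$, then $1/8\le\alpha_me_{q-1}\le4$.*

*Proof.* Put $a=H+1$ and $b_l=H^2+l-1$. The Beta moment formula and $b_l\le a+b_{l-1}$ give
$$\mathbb E(W_m^i)^p=\prod_{r=0}^{p-1}\Big[\frac{a+r}{a+b_i+r}\prod_{l=i+1}^m\frac{b_l+r}{a+b_l+r}\Big]\le\prod_{r=0}^{p-1}\frac{a+r}{a+b_m+r}\le(p\alpha_m)^p.$$

For (ii), telescoping gives $\alpha_m^0\le H^2/(H^2+m)\le H\alpha_m$. The second claim follows by summing over $m\ge i$ the identity
$$\frac{\alpha_m^i}{\alpha_m}-\frac{\alpha_{m+1}^i}{\alpha_{m+1}}=\frac H{H+1}\,\alpha_m^i.$$

For (iii), (6) places $1/\alpha_m=H+m/(H+1)$ between $\bar e_q/4$ and $\bar e_{q+1}\le8e_{q-1}$. ∎

**Lemma 4.** *Let $W\sim\mathrm{Dir}(a_0,\dots,a_n)$, $\bar a=\sum_ia_i$ and $p_i=a_i/\bar a$. If all $|\theta_i|\le\bar a/2$, then*
$$\mathbb E\exp\Big(\sum_i\theta_i(W_i-p_i)\Big)\le\exp\Big(\sum_ip_i\theta_i^2/\bar a\Big).$$

*Proof.* Write $W_i=\Gamma_i/\sum_l\Gamma_l$ with independent $\Gamma_i\sim\mathrm{Gamma}(a_i)$. The denominator is independent of $W$, so $W_i=\mathbb E[\Gamma_i\mid W]/\bar a$. With $z_i=\theta_i/\bar a$, Jensen's inequality bounds the left side by $\prod_i\exp(-a_iz_i)(1-z_i)^{-a_i}$. Now use $-z-\log(1-z)\le z^2$ for $|z|\le1/2$. ∎

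**Lemma 5 (adaptive targets).** *Let $x_i=(1-w_i)x_{i-1}+w_iy_i$, where $w_i$ is the $i$-th agile rate and is independent of $y_i$ and the past. Suppose $|x_0|,|y_i|\le b$, and put $\xi=L\alpha_m/(H+1)$. Except with probability $\exp(-L)$,*
$$x_m\le\alpha_m^0x_0+\sum_{i=1}^m\alpha_m^iy_i+4b(\sqrt\xi+\xi).$$

*Proof.* Write the update as
$$x_i=(1-\alpha_i)x_{i-1}+\alpha_iy_i+(w_i-\alpha_i)(y_i-x_{i-1}).$$
Unrolling it gives
$$x_m-\alpha_m^0x_0-\sum_i\alpha_m^iy_i=\sum_{i=1}^m\alpha_m^i\Big(\frac{w_i}{\alpha_i}-1\Big)(y_i-x_{i-1}).$$
With $a=H+1$, Lemma 4 gives $\mathbb E\exp(\theta(w_i/\alpha_i-1))\le\exp(\theta^2/a)$ for $|\theta|\le a/2$. Lemma 3(i) gives $\alpha_m^i\le\alpha_m$, and hence $\sum_{i\ge1}(\alpha_m^i)^2\le\alpha_m$.

For $0<z\le a/(4b\alpha_m)$, successive conditioning and Chernoff's bound show that the sum is at most $4zb^2\alpha_m/a+L/z$, except with probability $\exp(-L)$. Take $z=\min\{a/(4b\alpha_m),\ \sqrt{La/\alpha_m}/(2b)\}$. ∎

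### D.3 Proof of Lemma 2

Fix a triple with $h<H$. Put $R=H-h$ and $\lambda=1/(1-\eta)=v-1$. With $s_i'$ its $i$-th next state, define
$$X_0=vR-P_{h,s,a}V_{h+1}^\star\ge\lambda R,\qquad X_i=V_{h+1}^\star(s_i')-P_{h,s,a}V_{h+1}^\star.$$
The $X_i$ with $i\ge1$ are i.i.d., centered, bounded by $R$ and independent of the rates. The error of any head is
$$W^0X_0+\sum_iW^i(X_i+\phi_i),$$
where the sum runs over the visits that the head has used.

Lemma 3(i) with $p=L$ gives $\max_{i\in[m]}W_m^i\le3L\alpha_m$, except with probability $m\exp(-L)$. Apply Bernstein's inequality conditionally on the weights. For an absolute constant $c_0$, an agile head satisfies
$$\Big|\sum_{i=1}^mW_m^iX_i\Big|\le\min\big\{R,\ c_0(\sigma L\sqrt{\alpha_m}+RL^2\alpha_m)\big\},\tag{14}$$
except with probability $(m+2)\exp(-L)$.

For a stage of length $n$, reindex its samples as $X_1,\dots,X_n$. Except with probability $4\exp(-L)$, Bernstein's inequality gives
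$$\Big|\sum_{i=1}^nX_i\Big|\le2\sigma\sqrt{nL}+RL,\qquad\Big|\sum_{i=1}^nX_i^2-n\sigma^2\Big|\le\frac{n\sigma^2}2+2R^2L.\tag{15}$$
The next lemma, proved in Appendix D.4, supplies the margin that we need.

**Lemma 6.** *Let $u=\min\{(\lambda-1)R,\ 4\lambda c_0(\sigma L/\sqrt n+RL^2/n)\}$. Choose $C_1,C_2$ large enough in terms of $\eta$. Given samples satisfying (15), some staged head has $\sum_{i=0}^nW^iX_i\ge u$, except with probability $\exp(-L)$.*

**Optimism.** Use induction on episodes, so that all earlier $\phi_i$ are nonnegative. The first agile head then underestimates $Q^\star$ by at most the right side of (14).

In stage $0$, the staged estimate contributes $(1-\eta)X_0\ge R$ to the score's error. In later stages it contributes at least $(1-\eta)u$. Since $\alpha_m\le4/n$ by Lemma 3(iii), this is at least $\eta$ times the right side of (14). Hence $Q\ge Q^\star$, and $0\le\phi_i\le vH$.

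The upper bounds must hold for all $J$ heads. For these we use the confidence exponent $L+\lceil\log J\rceil\le CL$ in place of $L$, which changes only constants.

**The agile estimate.** Apply Lemma 5 with $x_0=X_0$, $y_i=\phi_i$ and $b=vH$. Together with (14) and Lemma 3(ii), it gives
$$\max_j\widetilde Q^j-Q^\star\le\sum_{i=1}^m\alpha_m^i\phi_i+C\Big(\sqrt{(\sigma^2+H)\gamma_m}+H^2\gamma_m\Big).\tag{16}$$

**The staged estimate.** In stage $0$, we have $\alpha_m\ge1/(H+1)$, so the error is at most $vH\le CH^2\gamma_m$.

In stage $q\ge1$, put $n=e_{q-1}$ and $\gamma'=L\kappa^\flat/n$. Lemma 3(iii) gives $\gamma'\le C\gamma_m$. For the preceding stage, let $f_0=X_0$, $f_i=X_i+\phi_i$ and $\bar\phi=\frac1n\sum_{i=1}^n\phi_i$. Then $|f_i|\le vH$.

The staged rates of that stage do not affect the run until the stage ends. They are therefore independent of the $f_i$. Their Dirichlet law has $\bar a\ge n/\kappa^\flat$, $p_0\le\gamma'$ and $p_i=1/(n+\kappa^\flat)$ for $i\ge1$.

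Set $z=\sigma\sqrt{\gamma'}+4vH^2\gamma'$. Lemma 4 applies with $\theta_i=Lf_i/z$, and Chernoff's bound gives, for every head,
$$\sum_iW^if_i\le\sum_ip_if_i+Cz+\frac{\gamma'}z\sum_ip_if_i^2.$$
By (15) and $0\le\phi_i\le vH$,
$$\sum_ip_if_i\le\bar\phi+2\sigma\sqrt{\gamma'}+2vH\gamma',\qquad\sum_ip_if_i^2\le3\sigma^2+5v^2H^2\gamma'+2vH\bar\phi.$$
Substituting these bounds yields
$$Q^\flat-Q^\star\le(1+1/H)\bar\phi+C\big(\sigma\sqrt{\gamma_m}+H^2\gamma_m\big).\tag{17}$$

**Combining the estimates.** Mix (16) and (17) with weights $\eta$ and $1-\eta$. The resulting coefficients $\omega_{m,i}$ sum over $i$ to at most $1+1/H$. By Lemma 3(ii) and $e_q/e_{q-1}\le(1+1/H)^2$, they sum over $m$ to at most $\rho$.

For each triple, in units of $\exp(-L)$, the failure probabilities total at most:

- $3T^2$ for (14) at the first head;
- $4T^2$ for the agile upper bounds;
- $5T$ for (15) and Lemma 6;
- $T$ for the staged upper bounds.

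A union bound over the triples completes the proof. ∎

### D.4 Proof of Lemma 6

Rescale so that $R=1$. Then $X_0-u\ge1$, and $|X_i-u|\le\lambda$ for $i\ge1$.

Represent the weights of one head as normalized independent variables $\Gamma_0\sim\mathrm{Gamma}(1)$ and $\Gamma_i\sim\mathrm{Gamma}(1/\kappa^\flat)$. The head succeeds exactly when $\sum_{i=0}^n\Gamma_i(X_i-u)\ge0$. It suffices that $\Gamma_0+Z\ge\nu$, where
$$Z=\sum_{i=1}^n\Big(\Gamma_i-\frac1{\kappa^\flat}\Big)(X_i-u),\qquad\nu=\frac{|\sum_{i=1}^nX_i|+nu}{\kappa^\flat}.$$
The variable $Z$ is centered, with variance $s^2=\sum_{i=1}^n(X_i-u)^2/\kappa^\flat$. The fourth cumulant of $\mathrm{Gamma}(a)$ is $6a$, so
$$\mathbb EZ^4\le3s^4+6\lambda^2s^2.$$

Put $\tau=\sigma\sqrt{n/\kappa^\flat}$ and $\epsilon=(4\lambda c_0+2)/\sqrt{C_1}$. Choose $C_1$ so that $\epsilon\le1/(96\lambda)$. From (15) and the definition of $u$,
$$\nu\le\epsilon(\tau+1),\qquad|s^2-\tau^2|\le\frac{\tau^2}2+\frac{2L}{\kappa^\flat}+2\lambda\nu\le\frac{\tau^2}2+\frac{\tau+1}8.$$

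**Case $\tau\ge1$.** Here $s\ge\tau/2\ge1/2$. Thus $\nu\le s/(24\lambda)$ and $\mathbb EZ^4\le27\lambda^2s^4$. Hölder's inequality gives
$$\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\frac{s^3}{2\sqrt{\mathbb EZ^4}}\ge\frac s{12\lambda}.$$
By the Paley–Zygmund inequality applied to $Z_+$, we have $\mathbb P(Z\ge\nu)\ge(24\lambda)^{-2}$.

**Case $\tau<1$.** Here $s^2\le2$ and $\nu\le1$. Chebyshev's inequality gives $\mathbb P(Z\ge-2)\ge1/2$. Independently, $\mathbb P(\Gamma_0\ge3)=\exp(-3)$. The success probability is again at least $(24\lambda)^{-2}$.

Given the samples, the heads are independent. With $C_2=(24\lambda)^2$, all of them fail with probability at most $\exp(-L)$. ∎
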